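# MATRIX CRITERIA FOR LOCAL INVERTIBILITY: A CHARACTERIZATION FOR SEMISMOOTH FUNCTIONS AND UNDECIDABILITY FOR LIPSCHITZIAN FUNCTIONS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We ask for which compact sets $K$ of $n\times n$ matrices, $n\ge 2$, every function whose Bouligand differential at a point lies in $K$ has a Lipschitzian inverse near that point. For functions that are semismooth near the point, we give a necessary and sufficient condition on $K$. It takes the place of the orientation and index hypotheses in the semismooth inverse function theorem, and for finite rational $K$ it can be tested in polynomial time. For locally Lipschitzian functions and every sufficiently large $n$, we prove that there is no semialgebraic characterization and no decision algorithm, even when the number of matrices is bounded by a fixed (large) constant.

*Keywords:* Inverse function theorem; Semismooth; Bouligand differential; Coherent orientation; Differential inclusion; Undecidability

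## 1 INTRODUCTION

This article is about inverse function theorems whose hypotheses involve only a set of matrices. The model is the classical theorem, where the set consists of one nonsingular Jacobian. For a locally Lipschitzian function $f\colon R^n\to R^n$, the natural substitute for the Jacobian at $x^*$ is the Bouligand differential $\partial_B f(x^*)$, the set of limits of Jacobians at nearby points. Clarke [2] proved that $f$ has a Lipschitzian local inverse when the convex hull of this set contains no singular matrix. His condition is not necessary. Kummer [15] found one that is necessary and sufficient, but it is expressed through difference quotients.

Gowda [7], extending a theorem of Pang and Ralph [17] on piecewise smooth functions, proved that a semismooth function has a Lipschitzian local inverse at $x^*$ if and only if

(a) $\partial_B f(x^*)$ is coherently oriented (its determinants have one nonzero sign), and

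(b) the topological index of $f$ at $x^*$ is $\pm1$;

see also Refs. [18,24]. Only (a) is a condition on matrices. To verify (b) one must know the function, and (b) cannot be omitted. For example, the piecewise linear function

$$h(x,y):=\Big(|x|-|y|,\ \tfrac12\big(|x+y|-|x-y|\big)\Big)\tag{1}$$

has Jacobian determinant one in each of its eight sectors, yet $h(-z)=h(z)$.

In several important cases no index has to be computed. Coherent orientation suffices for linear complementarity problems [22], for affine variational inequalities [21], and for piecewise affine functions with branching number at most four [14,23]. Fujisawa and Kuh [5] use leading principal minors for piecewise affine functions. Criteria for tame functions and for planar piecewise smooth functions are given in Refs. [6,19]. For general Lipschitzian functions, Kovalev and Onninen [13] obtain invertibility by excluding negative eigenvalues, and Kauranen, Luisto and Tengvall [11] obtain it from bounds on the distortion. These results suggest the following question.

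> For which compact sets $K$ of matrices does the inclusion $\partial_B f(x^*)\subseteq K$ imply that $f$ has a Lipschitzian inverse near $x^*$?

We use an inclusion because one usually knows only an upper estimate of $\partial_Bf(x^*)$, such as a generalized Jacobian or an $H$-differential of the kind used in Theorem 2 of Ref. [7]. The answer turns out to depend sharply on semismoothness.

For functions that are semismooth in a neighborhood of $x^*$, the implication holds if and only if two conditions are met (Theorem 1). First, any two matrices of $K$ that agree on a hyperplane have determinants of the same nonzero sign. Second, the periodic solutions of certain ordinary differential inclusions, written down from $K$ alone, have winding number $\pm1$. For a finite set of rational matrices, both conditions can be tested in polynomial time (Corollary 1). As an application, a coherently oriented semismooth function is locally invertible when each of its limiting Jacobians has condition number less than two, and this bound is sharp (Corollary 2).

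For locally Lipschitzian functions there is no such answer in high dimensions (Theorem 3). There are constants $n_0$ and $N$ such that, for every $n\ge n_0$, the question is undecidable for sets of at most $N$ rational matrices of determinant one. Moreover, the $N$-tuples for which the implication holds do not form a semialgebraic set. In these dimensions, every Lipschitzian inverse function theorem with a decidable hypothesis on $K$ must therefore miss some sets for which its conclusion is true.

Several of our tools are borrowed. The reduction of injectivity to codimension two is classical for piecewise affine functions [14,23]. We obtain it for semismooth functions by a rescaling argument in the spirit of Federer [4]. The coding of Turing machines by real numbers is standard [12], and the use of Hooper's immortality theorem [8] follows Refs. [1,10]. Weak continuity of minors is a basic tool in the study of functions with prescribed Jacobians [16]. The main new construction is a finite set of matrices for which any failure of invertibility forces a computation to run through infinitely many scales.

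## 2 PRELIMINARIES

Throughout, $n\ge2$ and $K$ is a nonempty compact subset of $R^{n\times n}$. We use the Euclidean norm and the corresponding operator norm. The open ball is $B(x,r)$, the convex hull of $E$ is $\operatorname{co}E$, and $\mathbf 1[\,\cdot\,]$ is one or zero according as the enclosed statement is true or false.

### 2.1 Semismooth Functions

Let $f$ be locally Lipschitzian on an open set $\Omega$, and let $\Omega_f$ be the set of points where it is differentiable. Then
$$\partial_Bf(x):=\{\lim f'(x_k)\colon x_k\to x,\ x_k\in\Omega_f\}.$$
The function is *semismooth* at $x$ if

$$f(y)-f(x)-f'(y)(y-x)=o(\|y-x\|)\qquad(y\to x,\ y\in\Omega_f).\tag{2}$$

This is equivalent to the definition in Ref. [7]. Piecewise smooth functions are semismooth. Qi and Sun [20] require directional differentiability in addition. Theorem 1 holds for that class of functions $f$ as well, since the examples in its proof are directionally differentiable.

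### 2.2 Lipschitzian Invertibility

We call $f\colon\Omega\subseteq R^n\to R^n$ *invertible at* $x$ if it maps a neighborhood of $x$ bijectively onto a neighborhood of $f(x)$ with a Lipschitzian inverse. We use two known facts.

- A locally Lipschitzian $f$ fails to be invertible at $x$ if and only if there are $a_k\ne b_k$, both tending to $x$, with
$$\|f(a_k)-f(b_k)\|/\|a_k-b_k\|\longrightarrow0.\tag{3}$$
This follows from invariance of domain; see Ref. [15].
- If $f$ is semismooth near $x$ and invertible at $x$, then its local inverse is semismooth [7, Theorem 3].

LEMMA 1 (John [9]) *Let $f$ be locally Lipschitzian and invertible at every point of $B(a,\rho)$. Suppose that its Jacobians there, and their inverses, have norm at most $M$. Then $\|f(x)-f(y)\|\ge\|x-y\|/M$ for all $x,y\in B(a,\rho/M^2)$.*

*Proof* The local inverses are locally $M$-Lipschitzian. Hence segments of length less than $\rho/M$ starting at $f(a)$ lift to paths in $B(a,\rho)$ starting at $a$. This gives an $M$-Lipschitzian right inverse $g$ on $B(f(a),\rho/M)$. The set where $g(f(x))=x$ is open and closed in $B(a,\rho/M^2)$, and it contains $a$. ■

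### 2.3 Limit Functions

DEFINITION 1 *A function $F\colon R^n\to R^n$ is a limit function of $K$ if there are Lipschitzian functions $f_k$, defined on any given ball for large $k$, such that on every ball $f_k\to F$ uniformly and $\operatorname{ess\,sup}\operatorname{dist}(f_k',K)\to0$.*

Suppose that $\partial_Bf(x^*)\subseteq K$, $x_k\to x^*$, and $r_k\to0$ with $r_k>0$. By the Arzelà–Ascoli theorem, a subsequence of

$$f_k(y):=\big(f(x_k+r_ky)-f(x_k)\big)/r_k\tag{4}$$

converges to a limit function of $K$. We record three properties.

- If such an $f$ is not invertible at $x^*$, then $K$ has a limit function that is not one-to-one. To see this, take $x_k=a_k$ and $r_k=\|a_k-b_k\|$ from (3).
- In Definition 1, $f_k'\to F'$ weak\* on every ball. Each $2\times2$ minor of $f_k'$ also converges weak\* to the corresponding minor of $F'$ [3, Chapter 8].
- By Mazur's lemma, $F'(y)$ lies in the convex hull of the cluster points of $f'_k(y)$ for almost every $y$.

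### 2.4 Loops and Winding Numbers

Let $W\subseteq R^n$ be a subspace of dimension $n-2$, and let $L\colon W\to R^n$ be linear. Choose an orthonormal basis $e_1,e_2$ of $W^\perp$ and put $e(\theta):=e_1\cos\theta+e_2\sin\theta$. For a $2\pi$-periodic Lipschitzian curve $g\colon R\to R^n$, let

$$K(\theta):=\{A\in K\colon A|_W=L,\ Ae(\theta)=g(\theta)\}.\tag{5}$$

DEFINITION 2 *The triple $(W,L,g)$ is a loop of $K$ if*

$$g'(\theta)\in\operatorname{co}\{Ae'(\theta)\colon A\in K(\theta)\}\quad\text{for almost every }\theta.\tag{6}$$

*The planar function of the loop is $F(w+re(\theta)):=Lw+rg(\theta)$, where $w\in W$ and $r\ge0$.*

The mapping $\theta\mapsto K(\theta)$ has a closed graph, so for a loop $K(\theta)$ is nonempty for every $\theta$.

Suppose that the matrices in $K$ are nonsingular. Then $L(W)$ has dimension $n-2$, and $g$ avoids $L(W)$. Let $Q$ be the orthogonal projection onto the plane $L(W)^\perp$, with an orthonormal basis chosen in that plane. The *winding number* of the loop is the winding number of $Qg$ about the origin. Up to sign, it does not depend on the bases.

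Our two conditions on $K$ are the following.

**(A1)** $\det A\,\det B>0$ whenever $A,B\in K$ and $\operatorname{rank}(A-B)\le1$.

**(A2)** Every loop of $K$ has winding number $\pm1$.

Taking $A=B$ shows that (A1) includes nonsingularity. It is weaker than coherent orientation.

LEMMA 2 *Assume* (A1). *For every loop, the polar angle of $Qg(\theta)$ is strictly monotone. The planar function is one-to-one if and only if the winding number is $\pm1$.*

*Proof* For $A\in K$ with $A|_W=L$, let $\bar A:=QA|_{W^\perp}$. Then $\det A=c\det\bar A$, with $c\neq0$ independent of $A$. By (6), the angular velocity $\omega$ of $Qg$ satisfies

$$\omega(\theta)=\frac{\det(Qg,Qg')}{\|Qg\|^2}\in\operatorname{co}\left\{\frac{\det\bar A}{\|\bar Ae(\theta)\|^2}\colon A\in K(\theta)\right\}\tag{7}$$

almost everywhere. The matrices of $K(\theta)$ agree on a hyperplane, so their determinants have one sign. By the closed graph property, this sign is locally constant in $\theta$, and hence constant. This proves monotonicity.

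It follows that $re(\theta)\mapsto rQg(\theta)$ is one-to-one exactly when the winding number is $\pm1$. Since $L$ is one-to-one, the same is true of $F$. ■

## 3 INVERSE AND IMPLICIT FUNCTION THEOREMS FOR SEMISMOOTH FUNCTIONS

We first show that when a semismooth function fails to be invertible, the failure can be seen in two variables.

PROPOSITION 1 *Let $K$ consist of nonsingular matrices. Suppose that $f$ is semismooth near $x^*$, that $\partial_Bf(x^*)\subseteq K$, and that $f$ is not invertible at $x^*$. Then $K$ has a limit function that is not one-to-one and is the planar function of a loop of $K$.*

*Proof* Let $\Omega$ be a ball around $x^*$ on which $f$ is semismooth and on which all Jacobians and their inverses have norm at most some $M$. Let $\Sigma$ be the set of points of $\Omega$ at which $f$ is not invertible. It is relatively closed and contains $x^*$.

*Step 1* Fix an integer $k>M$. For $m=1,2,\dots$, consider the set of $x\in\Sigma$ such that

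$$\|f(y)-f(x)-f'(y)(y-x)\|\le\|y-x\|/k\tag{8}$$

for all $y\in\Omega_f\cap B(x,1/m)$. These sets are closed in $\Sigma$, and by (2) they cover it. Apply Baire's theorem to $\Sigma\cap B(x^*,1/k)$. We obtain a ball $U_k\subseteq\Omega\cap B(x^*,1/k)$, centered at a point of $\Sigma$, such that (8) holds for all $x\in\Sigma\cap U_k$ and all $y\in\Omega_f\cap U_k$.

By (3), arbitrarily near the center of $U_k$ there are $a_k\ne b_k$ with
$$\|f(a_k)-f(b_k)\|<r_k/k,\qquad r_k:=\|a_k-b_k\|.$$
By Lemma 1, there is then an $x_k\in\Sigma$ with $\|x_k-a_k\|\le M^2r_k$. We choose $a_k,b_k$ so near the center that $B(x_k,kr_k)\subseteq U_k$.

Define $f_k$ by (4). After passing to a subsequence, $f_k$ converges to a limit function $F$ of $K$. We may also assume that the sets $\Sigma_k:=(\Sigma-x_k)/r_k$ converge, in the Painlevé–Kuratowski sense, to a closed set $Z$ containing $0$. The rescaled points $a_k,b_k$ are bounded and at distance one from each other. Hence $F$ is not one-to-one.

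*Step 2* Let $V$ be the linear span of $Z$. From (8), for almost every $y$,
$$f_k'(y)(y-z)\longrightarrow F(y)-F(z)\quad\text{for all }z\in Z.$$
Taking $z=0$ gives $f_k'(y)y\to F(y)$. Subtracting gives $f_k'(y)z\to F(z)$ for $z\in Z$. Thus $f_k'(y)|_V$ converges to a linear mapping $L$ that does not depend on $y$. By Section 2.3,

$$F'(y)\in\operatorname{co}\{A\in K\colon A|_V=L,\ Ay=F(y)\}\tag{9}$$

for almost every $y$. In particular, $F'(y)|_V=L$ and $F'(y)y=F(y)$ almost everywhere. Therefore
$$F(y+v)=F(y)+Lv\quad(v\in V),\qquad F(ty)=tF(y)\quad(t\ge0).$$
By compactness, the set in braces in (9) is nonempty for every $y$. Hence $L$ is one-to-one, and $F(y)\notin L(V)$ whenever $y\notin V$.

*Step 3* We claim that $\dim V\ge n-2$. If $y\notin V$, some ball around $y$ misses $\Sigma_k$ for all large $k$. Applying Lemma 1 to $f_k$ and passing to the limit, we see that $F$ is one-to-one near $y$.

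Let $\bar F\colon V^\perp\to L(V)^\perp$ be $F$ followed by orthogonal projection. Suppose that $\bar F(y_1)=\bar F(y_2)$, with $y_1,y_2$ near a point $y\ne0$. Then $F(y_1)=F(y_2+v)$ for a small $v\in V$, so $y_1=y_2$. By invariance of domain, $\bar F$ is a local homeomorphism away from the origin.

Since $\bar F$ is positively homogeneous and vanishes only at the origin, it is proper as a mapping between the punctured spaces. It is therefore a covering. If $\dim V^\perp\ge3$, these spaces are simply connected, and $\bar F$ is one-to-one. Then so is $F$, contrary to Step 1. This proves the claim.

Finally, choose $W\subseteq V$ of dimension $n-2$ and put $g(\theta):=F(e(\theta))$. By (9), $(W,L|_W,g)$ is a loop of $K$, and $F$ is its planar function. ■

THEOREM 1 *For a nonempty compact set $K\subseteq R^{n\times n}$ with $n\ge2$, the following are equivalent.*

(a) *Every function $f$ that is semismooth near a point $x^*$ and satisfies $\partial_Bf(x^*)\subseteq K$ has a semismooth local inverse at $x^*$.*

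(b) *Every such function is one-to-one near $x^*$.*

(c) *$K$ satisfies* (A1) *and* (A2).

*Proof* Proposition 1, Lemma 2 and Section 2.2 show that (c) implies (a). Clearly (a) implies (b). We assume that (c) fails and construct a function violating (b), with $x^*=0$.

*Step 1* Suppose that (A1) fails for $A,B$. If one of them is singular, the corresponding linear function will do. Otherwise write $B-A=av^T$ and take $f(x):=Ax+a\max\{v^Tx,0\}$. This function maps the two half-spaces bounded by $v^\perp$ onto the same half-space.

From now on we assume (A1), and we fix a loop $(W,L,g)$ whose winding number is not $\pm1$. The Jacobians of its planar function need not lie in $K$, because of the convex hull in (6). We remove that convex hull by oscillations that become finer near the origin.

*Step 2* For $j\ge0$, divide $[0,2\pi]$ into $2^j$ equal closed intervals $J$, and let
$$E_J:=\{Ae'(\theta)\colon\theta\in J,\ A\in K(\theta)\}.$$
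This set is compact, and the mean of $g'$ over $J$ lies in $\operatorname{co}E_J$. Hence there is a piecewise affine curve $g_j$ that agrees with $g$ at the division points and has its derivatives on $J$ in $E_J$. On $J$, the curve $g_{j+1}$ has the same end values as $g_j$, and its derivatives also lie in $E_J$.

Write $J=[a,a+l]$. For $0\le t\le l$, put $p(t):=g_j(a+t)-g(a)$ and $q(t):=g_{j+1}(a+t)-g(a)$. For $0<s<1$, define
$$H(j+s,a+t):=g(a)+\begin{cases}s\,q(t/s),&0\le t\le sl,\\[2pt] s\,q(l)+(1-s)\,p\big(\frac{t-sl}{1-s}\big),&sl\le t\le l.\end{cases}$$
Put also $H(j,\cdot):=g_j$. Then $H$ is continuous and locally piecewise affine on $[0,\infty)\times(R/2\pi\mathbb Z)$. Denote its partial derivatives by $H_s$ and $H_\theta$. On each piece in $[j,j+1]\times J$, direct differentiation gives

$$H_\theta\in E_J,\qquad H_s=O(2^{-j}),\qquad H-g=O(2^{-j}),\tag{10}$$

with constants depending only on $K$.

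*Step 3* For $w\in W$ and $0<r<1$, let
$$f(w+re(\theta)):=Lw+rH(-\log r,\theta),\qquad f(w):=Lw.$$
This function is Lipschitzian, and it is piecewise smooth off $W$. At a point of differentiability off $W$,
$$f'|_W=L,\qquad f'e(\theta)=H-H_s,\qquad f'e'(\theta)=H_\theta.$$
Here $H_\theta=Ae'(\theta_0)$ for some $A\in K(\theta_0)$ with $\theta_0-\theta=O(2^{-j})$. By (10), $f'-A=O(2^{-j})$.

At each point of $W$, the directional derivative of $f$ is the planar function of the loop. This is not linear, because the winding number is not $\pm1$. So $f$ is not differentiable on $W$, and we conclude that $\partial_Bf(0)\subseteq K$.

At a point of $W$, the left side of (2) equals $rH_s=o(r)$. Thus $f$ is semismooth near the origin.

If $f$ were one-to-one near the origin, so would be the planar mapping $Qf|_{W^\perp}$. The images of small circles would then have winding number $\pm1$. By (10), however, they have the winding number of the loop. Hence (b) fails. ■

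*Remark* Suppose that $T$ is an $H$-differential mapping satisfying conditions (i) and (ii) of Theorem 2 in Ref. [7], and that $f$ is semismooth near $x^*$ with respect to $T$. Then $\partial_Bf\subseteq T$ and $f$ is semismooth. Hence (A1) and (A2) for $K=T(x^*)$ can replace the orientation and index conditions there.

COROLLARY 1 (Finite sets) *A finite set $K$ satisfies the conditions of Theorem 1 if and only if every positively homogeneous piecewise linear function with Jacobians in $K$ is one-to-one. For rational matrices, this can be decided in time polynomial in the length of the input.*

*Proof* Necessity follows from Theorem 1 and homogeneity. Condition (A1) can be tested directly, and its failure gives the function in Step 1 above. So assume (A1).

Two distinct matrices with the same restriction to $W$ agree on at most one line of $W^\perp$. For any loop, $K(\theta)$ is a locally constant singleton when $e(\theta)$ is off these finitely many lines. Thus the planar function is piecewise linear with Jacobians in $K$. The first assertion now follows from Lemma 2.

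If a loop changes matrix along at most one line, its winding number is $\pm1$. Otherwise $W$ is the intersection of the kernels of two rank-one differences of matrices in $K$. Hence at most $|K|^5$ pairs $(W,L)$ need be examined, and they are rational.

For each pair, choose rational coordinates in the planes $R^n/W$ and $R^n/L(W)$, and consider the matrices $A\in K$ with $A|_W=L$. Cut the first plane along the lines where two of them agree, and along the lines that one of them maps to a coordinate axis. This gives $O(|K|^2)$ sectors, and each matrix maps each open sector into an open quadrant.

A loop is a choice of one matrix per sector such that consecutive matrices agree on the common ray. By Lemma 2, the number of changes of quadrant is four times the absolute winding number. Once the matrix in the first sector is fixed, maximizing this number is a longest path problem in an acyclic graph of polynomial size. ■

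COROLLARY 2 (Condition numbers) *Let $f$ be semismooth near $x^*$. Suppose that $\partial_Bf(x^*)$ is coherently oriented and that $\|A\|\,\|A^{-1}\|<2$ for each $A\in\partial_Bf(x^*)$. Then $f$ has a semismooth local inverse at $x^*$. The strict inequality cannot be replaced by $\le$.*

*Proof* Take $K=\partial_Bf(x^*)$. The mappings $\bar A$ and $\bar A^{-1}$ are induced by $A$ and $A^{-1}$ on quotient spaces, so their norms are at most $\|A\|$ and $\|A^{-1}\|$. By (7), $|\omega|<2$ almost everywhere. The winding number is nonzero by Lemma 2, so it is $\pm1$.

The semismooth function $(r\cos\theta,r\sin\theta,w)\mapsto(r\cos2\theta,r\sin2\theta,w)$ shows sharpness. ■

*Remark* The distortion bounds of Ref. [11] require no semismoothness, but they restrict the matrices more. For instance, Corollary 2 covers the set of all $3\times3$ matrices with $\det A>0$, $1\le\|A\|\le2$, and condition number at most $1.9$. This set violates the hypotheses of Refs. [2], [11] and [13].

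COROLLARY 3 (Implicit function theorem) *Let $f\colon R^n\times R^m\to R^n$ be semismooth near $z^*=(x^*,y^*)$, with $f(z^*)=0$. Suppose that the set*
$$\left\{\begin{bmatrix}A_x&A_y\\0&I\end{bmatrix}\colon\begin{bmatrix}A_x&A_y\end{bmatrix}\in\partial_Bf(z^*)\right\}$$
*satisfies* (A1) *and* (A2). *Then, near $z^*$, the solutions of $f(x,y)=0$ form the graph of a semismooth function $x=g(y)$ defined near $y^*$.*

*Proof* The displayed set is the Bouligand differential of $(x,y)\mapsto(f(x,y),y)$ at $z^*$. Apply Theorem 1, and let $g(y)$ be the first component of the inverse at $(0,y)$. ■

## 4 PROGRAMS AND COLORINGS

This section prepares the proof of undecidability. We describe a simple kind of program, and then we express its runs as colorings of a half-line that obey rules in two variables.

### 4.1 Programs

DEFINITION 3 *An instruction on $d$ registers is a finite list of equations $X=aY+b$. Here $X$ and $Y$ are coordinates of a pair $(\xi,\xi')\in[0,1]^d\times[0,1]^d$, $a\in\{0,\frac1{20},1\}$, and $b\in[0,1]$. A program $\Pi$ is a nonempty finite set of instructions. A run is a sequence $(\xi^k)_{k\in\mathbb Z}$ in $[0,1]^d$ such that each pair $(\xi^k,\xi^{k+1})$ satisfies some instruction of $\Pi$.*

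A Turing machine is *immortal* if it runs forever from some configuration, where the initial state and the contents of the infinite tape are arbitrary. Hooper [8] proved that immortality is undecidable.

LEMMA 3 *The existence of a run is undecidable for rational programs with five registers and twenty instructions, each having at most six equations.*

*Proof* Store a configuration of a given machine in two stacks. The left stack holds the tape to the left of the head. The right stack holds the state, the scanned symbol, and the rest of the tape, in that order from the top.

A right move pops the state and the scanned symbol, pushes the written symbol on the left stack, and pushes the new state on the right stack. A left move pops the state, the scanned symbol, and one symbol from the left stack. It then pushes the written symbol, that left symbol, and the new state on the right stack.

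Code states and symbols by distinct binary blocks of equal length. The possible moves become finitely many nonempty words $w_1,\dots,w_m$ in eight operations: push or pop a specified bit on a specified stack. A pop is possible only if the specified bit is on top.

The machine is immortal if and only if some infinite concatenation of these words can be carried out from some initial stack contents. Indeed, in such an execution every block that is popped is a code of the appropriate kind, and material that is never popped can be replaced by blanks.

The mappings $\psi_\sigma(X):=(X+2\sigma)/20$, for $\sigma=0,\dots,8$, take $[0,1]$ onto disjoint subintervals. Assign a finite or infinite string of digits to each $X\in[0,1]$ as follows. The string of $\psi_\sigma(X)$ is $\sigma$ followed by the string of $X$, and numbers outside these subintervals have the empty string. Every string occurs. The equations $X'=\psi_\sigma(X)$ and $X=\psi_\sigma(X')$ push and pop $\sigma$, respectively.

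Let the digit $0$ stand for a separator $\#$, and let $1,\dots,8$ stand for the eight operations. Let $\sigma_1\cdots\sigma_l$ be the string $\#w_1\#\cdots\#w_m\#$. Put
$$p:=\psi_{\sigma_1}\circ\cdots\circ\psi_{\sigma_l}(1),\qquad\delta:=1/l.$$
Our registers are the two stacks, a register $r$ for reading this string, a clock $c$, and a mode $s$. The instructions are listed below. Registers not mentioned are unchanged, and in the first four items we also require $c'=c+\delta$.

- $s=s'=0$; pop a digit from $r$ (nine instructions).
- $s=0$, $s'=1$; pop $\#$ from $r$.
- $s=s'=1$; pop an operation from $r$ and perform it (eight instructions).
- $s=1$, $s'=\frac12$; pop $\#$ from $r$.
- (Reset) $s=\frac12$, $s'=0$, $r'=p$, $c'=0$.

Since $0\le c\le1$, a run has a reset at least once in every $l+1$ steps. Between consecutive resets, it performs exactly one word $w_i$. So the existence of a run implies immortality.

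Conversely, an immortal configuration gives a one-sided infinite sequence obeying the instructions. Shifting this sequence and using compactness of the cube, we obtain a run. ■

### 4.2 Runs as Sequences of Points

Fix a program $\Pi$ on $d$ registers. Put $D:=d+2$ and $\lambda:=(2d+3)/(2d+2)$. Given $\tau>0$ and a sequence $(\xi^k)$ in $[0,1]^d$, define, for $m=Dk$ and $1\le i\le d$,

$$t_m:=\tau(2d+3)^k,\qquad t_{m+1}:=2t_m,\qquad t_{m+1+i}:=(2i+1+\xi^k_i)\,t_m.\tag{11}$$

The positive sequences obtained in this way are exactly those that satisfy

$$t_{m+1}=2t_m,\qquad t_{m+D}=(2d+3)t_m,\qquad(2i+1)t_m\le t_{m+1+i}\le(2i+2)t_m\tag{12}$$

for all $m\in D\mathbb Z$ and $1\le i\le d$. They also satisfy

$$\lambda\le t_{m+1}/t_m\le2\quad\text{for every }m\in\mathbb Z.\tag{13}$$

Under (11), an equation $X=aY+b$ for $(\xi^k,\xi^{k+1})$ becomes
$$t_{m+i}=\alpha t_{m+j}+\beta t_m,$$
where $m=Dk$, $0\le i,j<2D$, and $\alpha\ge0$. If $a=0$, then $\beta\ge3$. If $\beta<0$, we solve for $t_{m+j}$ instead. We may therefore assume that $\alpha,\beta\ge0$.

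Now split each equation into two inequalities and use $t_{m+1}=2t_m$. It follows that (12), together with an instruction $\iota$, can be written as a finite list $E(\iota)$ of inequalities of the two forms

$$t_{m+i}\le\alpha t_{m+j}+\beta t_m,\tag{14}$$

$$t_{m+i}\ge\alpha t_{m+j}+\beta t_{m+1}.\tag{15}$$

The inequalities coming from (12) are written with $j=0$ and $\beta=0$. In all of them, $0\le i,j<2D$, $\alpha,\beta\ge0$, and $1/C\le\alpha+\beta\le C$, where $C\ge1$ depends only on $d$.

### 4.3 Colorings

Put $\Lambda:=4^D$, and fix a multiple $P$ of $D$ with
$$P>2+2\log(C\Lambda)/\log\lambda.$$
A *color* is an element $\gamma=(\phi,\iota)$ of $\Gamma:=\mathbb Z_P\times\Pi$, and $\phi$ is its *phase*. Let $[\gamma'-\gamma]$ be the integer in $(-P/2,P/2]$ that represents the difference of the phases. We write $\gamma\to\gamma'$ if $\gamma'=\gamma$ or $[\gamma'-\gamma]=1$.

Let $\mathcal L$ be the set of linear forms on $R^2$ consisting of $x$, $y$, and the forms $\alpha x+\beta y$ taken from all the lists $E(\iota)$. Consider the following rules for a point $z=(x,y)$ and a family of colors $(\gamma_\ell)_{\ell\in\mathcal L}$.

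**(R1)** If $\ell,\ell'\in\mathcal L$ are linearly independent and $0<\ell(z)<\ell'(z)<\lambda\ell(z)$, then $\gamma_\ell\to\gamma_{\ell'}$.

**(R2)** If $2y<x<3y$, then $\gamma_x\ne\gamma_y$.

The last two rules apply when $y/\Lambda<x<\Lambda y$ and $\gamma_y=(\phi,\iota)$ with $\phi\equiv0\pmod D$.

**(R3)** For each inequality (14) in $E(\iota)$: if $[\gamma_x-\gamma_y]=j$, then $[\gamma_{\alpha x+\beta y}-\gamma_y]\ge i$.

**(R4)** For each inequality (15) in $E(\iota)$: if $[\gamma_x-\gamma_y]=j-1$, then $[\gamma_{\alpha x+\beta y}-\gamma_y]<i$.

DEFINITION 4 *A legal coloring is a function $c\colon T\to\Gamma$, defined on a set $T$ of full measure in $(0,\infty)$, such that*

(i) *$c(t)\to c(t')$ whenever $t,t'\in T$ and $t<t'<\lambda t$, and*

(ii) *the family $\gamma_\ell=c(\ell(z))$ obeys* (R2)–(R4) *for almost every $z$ in the positive quadrant.*

LEMMA 4 *A legal coloring exists if and only if $\Pi$ has a run. Every legal coloring is a step function whose jumps form a sequence $(t_m)_{m\in\mathbb Z}$ satisfying* (13).

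*Proof* Let $c$ be legal. Take $t<t'<t''<\lambda t$ in $T$. We cannot have both $c(t)\ne c(t')$ and $c(t')\ne c(t'')$, because the phase would then advance by two from $t$ to $t''$. Hence $c$ has at most one jump in any interval $(t,\lambda t)$, and the phase advances by one at each jump.

By (R2), no interval of constancy has a ratio of end points greater than two. So the jumps form a sequence satisfying (13). Number them so that the phase on $I_m:=(t_m,t_{m+1})$ is $m$ modulo $P$.

Now consider any step function whose jumps satisfy (13) and whose phase on $I_m$ is $m$. Suppose that $t\in I_a$, $t'\in I_b$, and $1/(C\Lambda)\le t'/t\le C\Lambda$. By the choice of $P$, we have $|b-a|<P/2$, and so $[c(t')-c(t)]=b-a$. Also, $x\in I_{m+j}$ and $y\in I_m$ with $-1\le j<2D$ imply that $y/\Lambda<x<\Lambda y$.

Let $m\in D\mathbb Z$, and let $\iota_m$ be the instruction carried by $I_m$. By the preceding observations, rule (R3) says precisely that
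$$\alpha x+\beta y>t_{m+i}\quad\text{for almost all }x\in I_{m+j},\ y\in I_m.$$
This is equivalent to (14). Rule (R4) says that
$$\alpha x+\beta y<t_{m+i}\quad\text{for almost all }x\in I_{m+j-1},\ y\in I_m,$$
which is equivalent to (15). Thus (R3) and (R4) hold almost everywhere if and only if $E(\iota_m)$ holds for every $m\in D\mathbb Z$. In particular, a legal coloring gives a run through (11).

Conversely, given a run, define $t_m$ by (11). Give $I_m$ the phase $m$. When $m=Dk$, give it an instruction satisfied by $(\xi^k,\xi^{k+1})$, and otherwise give it any instruction. Then (R3) and (R4) hold by the previous paragraph. Condition (i) and rule (R2) follow from (13) and the choice of $P$. ■

## 5 UNDECIDABILITY FOR LOCALLY LIPSCHITZIAN FUNCTIONS

DEFINITION 5 *The set $K$ is an inversion set if every locally Lipschitzian function $f$ with $\partial_Bf(x^*)\subseteq K$ is invertible at $x^*$.*

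We now associate a finite set of matrices with a program $\Pi$. Choose a finite set $\mathcal S$ of pairwise linearly independent forms on $R^2$, with one form for each of the following lines:

- the four lines along which the function $h$ in (1) is not smooth;
- the lines $\ell=0$ for $\ell\in\mathcal L$;
- the boundary lines of the regions of $z$ named in (R1)–(R4).

These lines cut the plane into open sectors. On each sector, $h$ is linear and the rules do not depend on the point.

A *state* consists of a sector $\sigma$ and a family $(\gamma_\ell)$ that obeys (R1)–(R4) on $\sigma$. Its matrix is

$$\begin{bmatrix}h'|_\sigma&0\\U&I\end{bmatrix},\tag{16}$$

where $U$ has two columns and the following rows (linear forms being read as row vectors):

- the row $\mathbf 1[s>0\text{ on }\sigma]\;s$, for each $s\in\mathcal S$;
- the row $\mathbf 1[\gamma_\ell=\gamma]\;\ell$, for each $(\ell,\gamma)\in\mathcal L\times\Gamma$.

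Let $K_\Pi$ be the set of these matrices. It is nonempty, since no rule applies in the negative quadrant. Each matrix has determinant one and determines its state.

The order of the matrices and their number are bounded in terms of the numbers of registers, instructions and equations. The order may be increased at will by adding zero rows to $U$, which changes nothing below. For a rational program, $K_\Pi$ is rational and can be computed from $\Pi$.

THEOREM 2 *Let $\Pi$ be a program.*

(a) *If $\Pi$ has a run, there is a Lipschitzian function on $R^n$, with all its Jacobians in $K_\Pi$, that is not one-to-one in any neighborhood of the origin.*

(b) *If $\Pi$ has no run, then $K_\Pi$ is an inversion set.*

(c) *In either case, $K_\Pi$ satisfies* (A1) *and* (A2).

*Proof* Write the points of $R^n$ as $(z,w)$, with $z\in R^2$.

(a) By Lemma 4, there is a legal coloring $c$. Extend it to the negative half-line by a constant color. Define
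$$u_s(z):=\max\{s(z),0\},\qquad u_{\ell\gamma}(z):=\int_0^{\ell(z)}\mathbf 1[c(t)=\gamma]\,dt,$$
and let $f(z,w):=(h(z),w+u(z))$.

This function is differentiable exactly where $z$ lies in an open sector and no $\ell(z)$ is one of the jumps $t_m$. Near such a point, the sector and the colors $c(\ell(z))$ are constant. By legality they form a state, and the Jacobian is the matrix of that state. Since $h$ is even,
$$f\big(-z,\ w+u(z)-u(-z)\big)=f(z,w).$$
This proves (a).

(b) By Section 2.3 and Lemma 4, it suffices to prove the following claim.

> Every limit function $F$ of $K_\Pi$ that is not one-to-one yields a legal coloring.

*Step 1* Let $f_k\to F$ as in Definition 1. At almost every point, select measurably a matrix of $K_\Pi$ nearest to $f_k'$, and hence a state. Let $\chi^k_s$ and $\chi^k_{\ell\gamma}$ be the resulting $\{0,1\}$-valued coefficients of the rows of $U$. After passing to a subsequence, they converge weak\* to functions $\chi_s$ and $\chi_{\ell\gamma}$ with values in $[0,1]$. For each $\ell$ we have $\sum_\gamma\chi_{\ell\gamma}=1$.

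By (16), $F(z,w)=(F_0(z),w+u(z))$, where
$$u_s'=\chi_s\,s,\qquad u_{\ell\gamma}'=\chi_{\ell\gamma}\,\ell.$$
Thus $u_s$ and $\chi_s$ depend only on $s(z)$. Likewise, $u_{\ell\gamma}$ and $\chi_{\ell\gamma}$ depend only on $\ell(z)$.

We shall use two facts about this convergence.

- If two coefficients belong to linearly independent forms, their product converges weak\* to the product of their limits. Indeed, the product is a fixed nonzero multiple of a $2\times2$ minor of (16).
- On a set where its limit is $\{0,1\}$-valued, a coefficient converges locally in measure.

*Step 2* Call $s\in\mathcal S$ *active* if $\chi_s$ is neither zero almost everywhere nor one almost everywhere. We show that at least two forms are active.

Otherwise, the coefficients $\chi_s^k$ of all forms but one converge in measure to constants. Outside sets whose measure in any ball tends to zero, the selected sector is then one of at most two, and these are separated by a single line. The Jacobians of $h$ on them differ by a matrix of rank at most one. So the determinant equals one on the segment joining these Jacobians.

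Now $F_0'$ lies in this segment almost everywhere. By the mean value theorem, $F_0(z)-F_0(z')=A(z-z')$ for some $A$ in the segment. Hence $F_0$ and $F$ are one-to-one, a contradiction.

*Step 3* We show that there are a point $z_0$ and a sign $\varepsilon=\pm1$ such that

$$\chi_s=\mathbf 1[\varepsilon\,s(z-z_0)>0]\quad\text{for all }s\in\mathcal S.\tag{17}$$

Let $s_1,s_2$ be active, and let $s_3$ be any other form in $\mathcal S$. We may replace a form by a nonzero multiple, provided that we replace its coefficient $\chi$ by $1-\chi$ when the multiplier is negative. This affects neither activity nor (17). So assume that $s_3=s_1+s_2$, and write $\chi_i$ for $\chi_{s_i}$.

If $s_1$ and $s_2$ have the same sign on a sector, then $s_3$ has that sign too. Hence
$$\chi_1^k\chi_2^k(1-\chi_3^k)+(1-\chi_1^k)(1-\chi_2^k)\chi_3^k=0.$$
The cubic terms on the left cancel. By Step 1, the identity therefore passes to the limit. Write $\chi_i=a_i(s_i(z))$. Both summands are nonnegative, so for almost all $(p,q)$,

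$$\begin{aligned}a_1(p)>0,\ a_2(q)>0\ &\Longrightarrow\ a_3(p+q)=1,\\ a_1(p)<1,\ a_2(q)<1\ &\Longrightarrow\ a_3(p+q)=0.\end{aligned}\tag{18}$$

For $i=1,2$, let
$$G_i:=\{t\in R\colon a_i(p)\big(1-a_i(p+t)\big)=0\text{ for almost every }p\}.$$
This set is closed, by continuity of translation in $L^1_{\rm loc}$, and it is closed under addition. Since $s_i$ is active, Fubini's theorem gives $G_i\ne R$.

The pairs $(p,q)$ and $(p+t,q-t)$ have the same sum. So (18) gives
$$a_1(p)\big(1-a_1(p+t)\big)\;a_2(q)\big(1-a_2(q-t)\big)=0$$
for almost all $(p,q,t)$. Hence the closed set $G_1\cup(-G_2)$ has full measure, and so it equals $R$.

Neither $G_1$ nor $-G_2$ is all of $R$, so each contains an open interval. A set that is closed under addition and contains an open interval of positive numbers contains all large numbers. If it also contains a negative number, it is $R$. The same holds with the signs reversed. Thus each of $G_1$ and $-G_2$ lies in $[0,\infty)$ or in $(-\infty,0]$. Since they are closed and cover $R$, we conclude that $G_1=G_2=\varepsilon[0,\infty)$ for some sign $\varepsilon$.

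It follows that $a_1$ and $a_2$ are $\{0,1\}$-valued, nonconstant, and monotone in the same direction. That is, $a_i(p)=\mathbf 1[\varepsilon(p-p_i)>0]$ for some $p_1,p_2$. By (18), the same formula holds for $a_3$ with $p_3=p_1+p_2$. Define $z_0$ by $s_1(z_0)=p_1$ and $s_2(z_0)=p_2$. Both $z_0$ and $\varepsilon$ are determined by $\chi_1$ and $\chi_2$, so they do not depend on $s_3$. This proves (17).

Replace $f_k(X)$ by $\varepsilon f_k((z_0,0)+\varepsilon X)$, and do the same for $F$. This does not change the set of Jacobians, so we may assume that $z_0=0$ and $\varepsilon=1$. By Step 1, the sector selected at $(z,w)$ is now the sector containing $z$, except on sets whose measure in any ball tends to zero.

*Step 4* Regard $\chi_{\ell\gamma}$ as a function of the variable $t=\ell(z)$. Let $\ell,\ell'$ be independent, and suppose that $\gamma\to\gamma'$ is false. By (R1) and Step 3, the product $\chi^k_{\ell\gamma}\chi^k_{\ell'\gamma'}$ tends to zero locally in measure on the region $0<\ell<\ell'<\lambda\ell$. By Step 1,
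$$\chi_{\ell\gamma}(t)\,\chi_{\ell'\gamma'}(t')=0\quad\text{for almost all }(t,t')\text{ with }0<t<t'<\lambda t.$$

Let $T\subseteq(0,\infty)$ be the set of common Lebesgue points of all the functions $\chi_{\ell\gamma}$. Average over $(t-\eta,t)\times(t',t'+\eta)$ and let $\eta\downarrow0$. For independent $\ell,\ell'$, and for $t,t'\in T$ with $t\le t'<\lambda t$, we obtain

$$\chi_{\ell\gamma}(t)>0,\ \chi_{\ell'\gamma'}(t')>0\ \Longrightarrow\ \gamma\to\gamma'.\tag{19}$$

When $t=t'$, this applies in both orders. Since $P>2$, it forces $\gamma=\gamma'$. Now every $\ell\in\mathcal L$ is independent of $x$ or of $y$, and $\sum_\gamma\chi_{\ell\gamma}(t)=1$. Hence there is a single function $c\colon T\to\Gamma$ such that
$$\chi_{\ell\gamma}(t)=\mathbf 1[c(t)=\gamma]\quad\text{for all }\ell,\ \gamma,\text{ and }t\in T.$$
By (19), $c$ satisfies condition (i) of Definition 4.

For $z$ in the positive quadrant, all forms in $\mathcal L$ are positive, so all the limiting coefficients are $\{0,1\}$-valued. Therefore the selected states converge there locally in measure. Their limit consists of the sector of $z$ and the family $c(\ell(z))$. There are only finitely many states, so this limit is itself a state almost everywhere. Thus condition (ii) holds as well. This proves the claim, and with it (b).

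(c) Suppose that (c) fails. By Theorem 1 and Proposition 1, $K_\Pi$ has a positively homogeneous limit function that is not one-to-one. Its coefficients $\chi_{\ell\gamma}$ are constant on each of the two half-lines $t>0$ and $t<0$. By Steps 1–4, after a translation and possibly a reflection, they describe a legal coloring. But a legal coloring has infinitely many jumps by Lemma 4. This is a contradiction. ■

THEOREM 3 *There are integers $n_0$ and $N$ such that the following hold for every $n\ge n_0$.*

(a) *No algorithm decides whether a given set of at most $N$ rational $n\times n$ matrices of determinant one is an inversion set. This remains true when the sets are required to satisfy* (A1) *and* (A2).

(b) *The $N$-tuples $(A_1,\dots,A_N)$ of real $n\times n$ matrices for which $\{A_1,\dots,A_N\}$ is an inversion set do not form a semialgebraic set.*

*Proof* By Theorem 2, $K_\Pi$ is an inversion set if and only if $\Pi$ has no run. The programs in Lemma 3 have bounded size, so the order and number of the matrices in $K_\Pi$ are bounded. This gives (a).

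For (b), let $0<\delta\le1$. Consider the program $\Pi_\delta$ with one register and the two instructions
$$\{\xi'=\xi+\delta\},\qquad\{\xi=1,\ \xi'=0\}.$$
It has a run if and only if $1/\delta$ is an integer.

The construction of $K_{\Pi_\delta}$ uses finitely many arithmetic operations and comparisons involving $\delta$. The outcomes of the comparisons are constant on some interval $(0,\delta_0)$. On this interval, we can therefore list $K_{\Pi_\delta}$ as $A_1(\delta),\dots,A_N(\delta)$, with entries that are rational functions of $\delta$. Here we enlarge $n_0$ and $N$ and allow repetitions if necessary.

If the set in (b) were semialgebraic, then so would be $\{\delta\in(0,\delta_0)\colon1/\delta\in\mathbb Z\}$. This set is infinite and contains no interval, so it is not semialgebraic. ■

*Remark* The functions in Theorem 2(a) have all their Jacobians exactly in $K_\Pi$. Hence Theorem 3 remains true if the hypothesis in Definition 5 is strengthened to $f'(x)\in K$ for all $x\in\Omega_f$. Theorem 2(a) and (c) also show that semismoothness cannot be dropped from Theorem 1, even for finite sets of determinant one.

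## 6 CONCLUSION

For functions that are semismooth near the reference point, conditions (A1) and (A2) describe exactly the compact sets of matrices that guarantee local invertibility. For finite rational sets they can be tested in polynomial time; we claim no algorithm for infinite sets. For locally Lipschitzian functions in high dimensions, the corresponding finite sets have neither a semialgebraic nor a computable description. The constants $n_0$ and $N$ produced by the proof are very large, and we have not tried to reduce them. Whether inversion sets can be recognized in small dimensions, beginning with $n=2$, is not settled here.
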